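\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\lo}{\underline{\boldsymbol{\mu}}}
\newcommand{\up}{\overline{\boldsymbol{\mu}}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Short Proof of Chen's Confidence Interval for Inverse Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coverage guarantee of Chen's confidence interval for a bounded mean under inverse sampling. Each
error probability is bounded by applying Markov's inequality to one likelihood ratio, formed at a value of the confidence limit itself.
\end{abstract}

\section{Inverse Sampling}

Many Monte Carlo computations amount to estimating the mean of a random variable with values in $[0,1]$. The number of observations needed for a
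given relative accuracy depends on the unknown mean, so it is natural to let the data decide when to stop \cite{Dagum,Chen07}. Chen
\cite{Chen08} constructed a confidence interval for one such procedure, and later gave a version with a cap on the sample size
\cite[Theorem 14]{ChenTrunc}. Our aim is to simplify the proof of the main result of \cite{Chen08}, whose setting is as follows.

Let $X, X_1, X_2, \dots$ be i.i.d.\ random variables with values in $[0,1]$ and mean $\mu \in (0,1)$. Write $S_m = X_1 + \dots + X_m$ and fix a
real number $\gamma > 0$. The {\it inverse sampling} rule is:

\medskip
{\it Stop at the first index $\n$ for which $S_{\n} \geq \gamma$.}
\medskip

For Bernoulli observations this is Haldane's inverse binomial sampling \cite{Haldane}. By the law of large numbers, $\n$ is finite outside a null
set, which we discard. Since $0 \leq X_i \leq 1$, we have $\n \geq \gamma$, and $\{ \n \leq m \} = \{ S_m \geq \gamma \}$ for every positive
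integer $m$.

\section{Interval Estimation}

The confidence limits are expressed through the function
\[
\sH(z,p) = \ln \frac{p}{z} + \left( \frac{1}{z} - 1 \right) \ln \frac{1-p}{1-z}, \qquad z, p \in (0,1).
\]
To cover the outcome $\n = \gamma$, we extend it by continuity to $\sH(1,p) = \ln p$, as is implicit in \cite{Chen08}. The main result of that
paper is the following.

\begin{theorem}[Chen {\cite[Theorem 1]{Chen08}}] \label{thm1}
Given $\delta \in (0,1)$, define $\lo \in (0, \frac{\gamma}{\n})$ and, when $\n > \gamma + 1$, define $\up \in (\frac{\gamma}{\n-1}, 1)$ by
\[
\gamma\, \sH \left( \frac{\gamma}{\n}, \lo \right) = \ln \frac{\delta}{2}, \qquad
\gamma\, \sH \left( \frac{\gamma}{\n - 1}, \up \right) = \ln \frac{\delta}{2}.
\]
When $\n \leq \gamma + 1$, set $\up = 1$. Then $\Pr \{ \lo < \mu < \up \} \geq 1 - \delta$.
\end{theorem}

Appendix A contains our proof. The only earlier proof of this statement known to us is that of \cite{Chen08}, which rests on ten lemmas. It
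quotes Hoeffding's inequality, uses the monotonicity of $\sH$ in each argument, solves for critical deviations from $\mu$, and rounds the
resulting sample sizes to integers, with several cases along the way. Two choices remove these steps.

\begin{itemize}
\item We work at the extreme sample size at which a confidence limit misses $\mu$. This is already an integer, and the limit there already solves
the required equation. No critical deviation, rounding, or monotonicity of $\sH$ in its first argument is needed.

\item We form a likelihood ratio at the value $p$ of that limit, rather than at $\mu$. Quoting Hoeffding's inequality at this point would leave
us to compare $\sH(z,\mu)$ with $\sH(z,p)$ and to handle the endpoint $z = 1$. The single line (\ref{key}) below does the work of all three
steps, for both tails at once.
\end{itemize}

The ingredients are known, and we claim only their combination into a proof of Theorem \ref{thm1}. Markov's inequality for an exponential, and
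the convexity bound in (\ref{key}), come from Chernoff \cite{Chernoff} and Hoeffding \cite{Hoeffding}. Writing down a likelihood ratio instead
of optimizing a moment generating function is a classical device, developed at length in \cite{ChenLR}. Linear factors whose expectation is at
most one under a one-sided hypothesis on the mean are standard in testing by betting \cite{WSR}. The reduction to the largest of a family of
nested events underlies the Clopper--Pearson interval \cite{CP}, and appears for suprema of likelihood ratios in \cite[Section 4]{BW}.

The same argument yields Chen's sharper upper limit for Bernoulli observations.

\begin{theorem}[Chen {\cite[Theorem 2]{Chen08}}] \label{thm2}
Suppose that $X$ is Bernoulli and $\gamma$ is an integer. Keep $\delta$ and $\lo$ as above. Set $\up = 1$ when $\n = \gamma$, and otherwise
define $\up \in (\frac{\gamma}{\n}, 1)$ by $\gamma\, \sH ( \frac{\gamma}{\n}, \up ) = \ln \frac{\delta}{2}$. Then
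$\Pr \{ \lo < \mu < \up \} \geq 1 - \delta$.
\end{theorem}

Appendix B gives the one change that is required.

\section{Conclusion}

The coverage of Chen's interval follows, for every $\gamma > 0$ and $\delta \in (0,1)$, from the weighted arithmetic--geometric mean inequality
and Markov's inequality at two fixed sample sizes. The proof takes no derivatives and quotes no concentration inequality or martingale theorem.

\appendix

\section{Proof of Theorem 1}

One lemma serves for both confidence limits.

\begin{lemma} \label{lem}
Let $m \geq \gamma$ be an integer, let $z = \frac{\gamma}{m}$, and let $p \in (0,1)$ satisfy $\gamma\, \sH(z,p) = \ln \frac{\delta}{2}$.
\begin{enumerate}
\item[(i)] If $\mu \leq p < z$, then $\Pr \{ S_m \geq \gamma \} \leq \frac{\delta}{2}$.
\item[(ii)] If $z < p \leq \mu$, then $\Pr \{ S_m \leq \gamma \} \leq \frac{\delta}{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
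With the convention $0^0 = 1$, put
\[
a = \frac{z}{p}, \qquad b = \frac{1-z}{1-p}, \qquad W = \prod_{i=1}^m a^{X_i} b^{1 - X_i} = a^{S_m} b^{m - S_m}.
\]
We have $a > b$ in case (i) and $a < b$ in case (ii). In either case, the event in question therefore implies
\[
W \geq a^{\gamma} b^{m - \gamma} = e^{-\gamma \sH(z,p)} = \frac{2}{\delta}.
\]
Since $pa + (1-p) b = 1$, the weighted arithmetic--geometric mean inequality $a^x b^{1-x} \leq xa + (1-x) b$, valid for $x \in [0,1]$, gives in
either case
\begin{equation} \label{key}
\E [ a^X b^{1-X} ] \leq \mu a + (1 - \mu) b = 1 + (\mu - p)(a - b) \leq 1.
\end{equation}
By independence $\E [W] \leq 1$, so Markov's inequality yields $\Pr \{ W \geq \frac{2}{\delta} \} \leq \frac{\delta}{2}$.
\end{proof}

We now prove Theorem \ref{thm1}. First, the limits are well defined. For $z < 1$, the function $\sH(z, \cdot)$ is concave, vanishes at $z$, and
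tends to $-\infty$ at $0$ and $1$, so it takes each negative value exactly once on each side of $z$. For $\n = \gamma$, the lower limit is
$(\delta/2)^{1/\gamma}$.

Second, suppose that the event $A = \{ \mu \leq \lo \}$ is nonempty. On $A$ we have $\n < \gamma / \mu$, so we can fix an outcome
$\omega \in A$ at which $\n$ is largest. The constants $m = \n(\omega)$ and $p = \lo(\omega)$ satisfy the hypotheses of Lemma \ref{lem}(i).
Hence
\[
\Pr (A) \leq \Pr \{ \n \leq m \} = \Pr \{ S_m \geq \gamma \} \leq \frac{\delta}{2}.
\]

Third, suppose that the event $B = \{ \mu \geq \up \}$ is nonempty. On $B$ we have $\up < 1$ and thus $\n > \gamma + 1$. Fix an outcome
$\omega \in B$ at which $\n$ is smallest. The constants $m = \n(\omega) - 1$ and $p = \up(\omega)$ satisfy the hypotheses of Lemma
\ref{lem}(ii). Hence
\[
\Pr (B) \leq \Pr \{ \n > m \} = \Pr \{ S_m < \gamma \} \leq \frac{\delta}{2}.
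\]

Empty events obey the same bounds, so $\Pr \{ \lo < \mu < \up \} \geq 1 - \Pr(A) - \Pr(B) \geq 1 - \delta$. \qed

\section{Proof of Theorem 2}

Only the third step changes. On $B = \{ \mu \geq \up \}$ we now have $\n > \gamma$. If $B$ is nonempty, fix $\omega \in B$ at which $\n$ is
smallest, and apply Lemma \ref{lem}(ii) with $m = \n(\omega)$ and $p = \up(\omega)$. Because $S_{m-1}$ and $\gamma$ are integers,
\[
\Pr (B) \leq \Pr \{ \n \geq m \} = \Pr \{ S_{m-1} \leq \gamma - 1 \} \leq \Pr \{ S_m \leq \gamma \} \leq \frac{\delta}{2},
\]
and the theorem follows as before. \qed

\end{document}
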